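\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\vseq}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\triangle$}

\title{A short proof of local convergence for adaptive model predictive
control with a persistently exciting periodic reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\"uggemann and Bitmead combined unconstrained tracking model predictive
control with recursive least squares with forgetting factor, for fully
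observed, locally incrementally stabilizable systems that are linear in their
parameters. Their main theorem assumes a feasible, periodic, persistently
exciting reference, a long horizon, and small initial errors and noise. It
states that the tracking and estimation errors converge exponentially to
neighborhoods of zero that shrink with the noise. We give a short,
self-contained proof, made of a one-step cost comparison, the normal equation
of least squares and one induction. It needs neither continuity of the
feedback nor a Lyapunov function for the estimator. It applies to locally
Lipschitz dynamics and gives error bounds that are linear in the noise level.
Like the original, the result is local in the state and in the parameter
estimate.
\end{abstract}

\section{Introduction}

The subject of this note is the mutual dependence of control and estimation in
adaptive model predictive control (MPC). The controller tracks well when its
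model is accurate, and the model becomes accurate when the data are
persistently exciting (PE). \citet{BB20a} proposed to obtain the excitation by
tracking a periodic reference that is itself PE. Their main result, Theorem~22
in the arXiv version, asserts local exponential convergence of this scheme
under small bounded noise.

Their proof draws on three outside results. Continuity of the optimal input
comes from a sensitivity theorem for nonlinear programs \citep{Joh11}, which
calls for second derivatives and a Hessian condition. Robust stability for a
known parameter is adapted from \citet[Theorem~8]{KMA18}. Convergence of
recursive least squares (RLS) rests on the Lyapunov analysis of \citet{JJBA82}
and \citet{BB20b}, followed by a bounded-input bounded-output argument.
Excitation of the closed loop is derived first for the true parameter and then
for nearby ones.

It is well understood that robustness of MPC does not depend on a continuous
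feedback, since one can compare costs instead of inputs; see \citet{PRW11} and,
for model mismatch, \citet{LSD24} and \citet{MWPNG26}. The closest adaptive
result of this kind is that of \citet{Koh26}, whose Theorem~3 gives a perturbed
decrease of the optimal cost of the estimated model. That work admits input
constraints and, for stable plants, large uncertainty. It concerns a different
scheme, with a projected least-mean-square update, artificial setpoints and a
terminal penalty, and it bounds the accumulated tracking error without any
excitation condition. On the estimation side, \citet[Theorem~1]{BNB22} treat
noise directly within the Lyapunov analysis of scalar-output RLS, taking
excitation as given.

Here the theorem of Br\"uggemann and Bitmead is proved from its hypotheses,
without invoking any of these results. The main shortcut is to evaluate the
input sequence chosen by the controller on the \emph{true} model, with the
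actual disturbance inserted in the first step. The resulting trajectory is
nearly optimal and passes through the actual next state. The usual argument for
nominal stability can therefore be applied to it directly, and no separate
robustness theorem is needed. That nominal argument, which cuts a trajectory at
a cheap stage, is taken from \citet{GMTT05}. The cost bound in
Lemma~\ref{lem:cost} follows \citet{KMA19}, and the normal equation of RLS is
classical \citep{GS84}. Each takes only a few lines and is proved below. The
contribution is the way they are put together.

\subsection*{Outline}
Sections~2 and~3 give the assumptions and bound the optimal cost. Section~4
concerns the controller, for a long enough horizon.
\begin{enumerate}[4i)]
\item If the optimal cost is at most $s^2$ with $s$ small, and the parameter
error and noise are a small fraction of $s$, then the next optimal cost is at
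most $(\sigma s)^2$, where $\sigma<1$.
\item Data that lie near the reference are exciting.
\end{enumerate}
Section~5 concerns the estimator.
\begin{enumerate}[5i)]
\item The estimation error, multiplied by the information matrix, obeys a
linear recursion with a constant scalar coefficient.
\item This bounds the error at time $k$ whenever the data \emph{before} time
$k$ lie near the reference.
\end{enumerate}
Section~6 alternates between the two estimates in one induction.

\section{Problem formulation}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and
$|x|_Q^2=x^\top Qx$. The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k;\theta)+w_k,\qquad
f(x,u;\vartheta)=f_0(x,u)+\varphi(x,u)^\top\vartheta ,
\end{equation}
with measured state $x_k\in\R^n$, input $u_k\in\R^m$, unknown parameter
$\theta\in\R^S$ and disturbance $|w_k|\le\bar w$. The regressor is
$\varphi_k=\varphi(x_k,u_k)\in\R^{S\times n}$.

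\begin{assum}\label{ass:lip}
The maps $f_0$ and $\varphi$ are locally Lipschitz.\fin
\end{assum}

This holds in particular for the twice continuously differentiable maps of
\citet{BB20a}.

\begin{defn}
A sequence $\{x_k,u_k\}$ is PE with window $M$ if there are $\alpha,\beta>0$
such that
$\alpha I\le\sum_{i=j}^{j+M-1}\varphi_i\varphi_i^\top\le\beta I$
for every $j\ge0$.\fin
\end{defn}

\begin{assum}\label{ass:ref}
The reference $\{x_r(k),u_r(k)\}$ has period $M$, is PE with window $M$ and
lower constant $\alpha$, and is feasible, that is,
$x_r(k+1)=f(x_r(k),u_r(k);\theta)$.\fin
\end{assum}

Let $e_k=x_k-x_r(k)$ be the tracking error, and let
$\tilde\theta_k=\theta-\hat\theta_k$ be the error of the estimate
$\hat\theta_k$.

\begin{prob}
For the controller and estimator defined below, and for small $e_0$,
$\tilde\theta_0$ and $\bar w$, show that the closed loop is PE and that both
errors decay exponentially up to terms of order $\bar w$.\fin
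\end{prob}

\section{Preliminaries}

\subsection{The predictive controller}

Fix symmetric weights $Q,R>0$ and put
$l_k(x,u)=|x-x_r(k)|_Q^2+|u-u_r(k)|_R^2$. For a state $x$ at time $k$ and an
input sequence $\vseq=(v_0,\dots,v_{N-1})$, define
\begin{equation}\label{eq:J}
\begin{gathered}
J(\vseq,\vartheta,w)=\sum_{i=0}^{N-1}l_{k+i}(z_i,v_i),\\
z_0=x,\qquad z_1=f(z_0,v_0;\vartheta)+w,\qquad
z_{i+1}=f(z_i,v_i;\vartheta)\quad(i\ge1).
\end{gathered}
\end{equation}
The dependence of $J$ on $x$, $k$ and $N$ is suppressed. An \emph{MPC input at
$(x,k)$ for the model $\vartheta$} is the first element of any minimizer of
$J(\cdot,\vartheta,0)$. Minimizers exist because $J$ is continuous and, as
$R>0$, coercive in $\vseq$. The argument $w$ serves only the analysis. The
value function always refers to the true parameter:
\[
V_N(x,k)=\min_{\vseq}J(\vseq,\theta,0)\ \ge\ |x-x_r(k)|_Q^2 .
\]

\subsection{Stabilizability and the optimal cost}

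The next hypothesis is the local incremental stabilizability of \citet{KMA19},
as assumed by \citet{BB20a}. It will be used only along the reference.

\begin{assum}\label{ass:stab}
There are a feedback $\kappa(x,x',u')$, a function $V_\delta(x,x',u')\ge0$ that
is continuous in $x$ and vanishes at $x=x'$, and constants
$c_l,c_u,\delta_{loc},k_{max}>0$ and $\rho\in(0,1)$, such that
$V_\delta(x,x',u')\le\delta_{loc}$ implies
\begin{gather*}
c_l|x-x'|^2\le V_\delta(x,x',u')\le c_u|x-x'|^2,\qquad
|\kappa(x,x',u')-u'|\le k_{max}|x-x'|,\\
V_\delta\bigl(f(x,\kappa(x,x',u');\theta),\,f(x',u';\theta),\,u''\bigr)
\le\rho\,V_\delta(x,x',u'),
\end{gather*}
where $u''$ is the input that follows $u'$.\fin
\end{assum}

Assumptions~\ref{ass:lip}, \ref{ass:ref} and~\ref{ass:stab} are in force from
now on.

\begin{lem}\label{lem:cost}
There are $\eps>0$ and $\gamma\ge1$ such that
$V_N(x,k)\le\gamma|x-x_r(k)|_Q^2$ for all $N\ge1$, all $k\ge0$ and all $x$ with
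$|x-x_r(k)|_Q\le\eps$.\fin
\end{lem}

\begin{proof}
The reference takes finitely many values. By continuity there is thus an
$\eps>0$ such that $|x-x_r(k)|_Q\le\eps$ implies
$V_\delta(x,x_r(k),u_r(k))\le\delta_{loc}$. Starting from such an $x$, apply
$\kappa$ along the reference. Then $V_\delta$ contracts by $\rho$ at every
step, so the squared tracking error after $i$ steps is at most
$(c_u/c_l)\rho^i|x-x_r(k)|^2$. Summing the stage costs gives the claim with
\[
\gamma=\frac{c_u\,(|Q|+k_{max}^2|R|)}{c_l\,(1-\rho)\,\lambda_{\min}(Q)} .
\qedhere
\]
\end{proof}

\section{Reference tracking with parameter error and noise}

\subsection{One step of the closed loop}

The following lemma contains everything that is needed about the controller.

\begin{lem}\label{lem:step}
Let $N>1+\gamma^2$. There are $\eta,\sigma\in(0,1)$ with the following
property. If $k\ge0$, $0\le s\le\eps/2$,
\[
V_N(x,k)\le s^2\qquad\text{and}\qquad|\vartheta-\theta|+|w|\le\eta s,
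\]
then every MPC input $u$ at $(x,k)$ for the model $\vartheta$ satisfies
\[
l_k(x,u)\le2s^2\qquad\text{and}\qquad
V_N\bigl(f(x,u;\theta)+w,\,k+1\bigr)\le\sigma^2s^2 . \tag*{$\triangle$}
\]
\end{lem}

\begin{proof}
Step~I fixes the constants. Step~II shows that the chosen inputs are nearly
optimal for the true, disturbed plant, and Step~III deduces the decrease.

\emph{Step I}: By periodicity we may take $k<M$. Consider the compact set of
all $(x,\vartheta,w)$ with $|x-x_r(k)|_Q\le\eps$ and
$|\vartheta-\theta|+|w|\le\eps$. On this set the cost of the reference inputs
is bounded. A minimizer of $J(\cdot,\vartheta,0)$ costs no more, and $R>0$, so
all these minimizers lie in one closed ball. Now $\sqrt J$ is a norm of the
stacked state and input errors, and is therefore locally Lipschitz in
$(x,\vseq,\vartheta,w)$. Hence there is an $L>0$ such that, on this set and for
$\vseq$ in this ball,
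\begin{equation}\label{eq:lip}
\Bigl|\sqrt{J(\vseq,\vartheta,w)}-\sqrt{J(\vseq,\vartheta',w')}\Bigr|
\le L\bigl(|\vartheta-\vartheta'|+|w-w'|\bigr).
\end{equation}
Since $\gamma/(N-1)<1/\gamma$, we can choose $\eta\in(0,1)$ so small that
\[
\tau:=(1+2L\eta)^2-1\le1,\qquad
\sigma^2:=1-\frac1\gamma+\tau+\frac{\gamma(1+\tau)}{N-1}<1 .
\]

\emph{Step II}: Write $V=V_N(x,k)$. As $|x-x_r(k)|_Q\le\sqrt V\le s$, the data
of the lemma lie in the set of Step~I. Let $\vseq$ minimize
$J(\cdot,\vartheta,0)$ with $v_0=u$, and let $\vseq^\star$ minimize
$J(\cdot,\theta,0)$. By \eqref{eq:lip}, optimality of $\vseq$, and
\eqref{eq:lip} again,
\[
\sqrt{J(\vseq,\theta,w)}
\le\sqrt{J(\vseq,\vartheta,0)}+L\eta s
\le\sqrt{J(\vseq^\star,\vartheta,0)}+L\eta s
\le\sqrt V+2L\eta s .
\]
Squaring and using $\sqrt V\le s$ gives
\begin{equation}\label{eq:near}
\bar J:=J(\vseq,\theta,w)\le V+\tau s^2\le(1+\tau)s^2 .
\end{equation}

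\emph{Step III}: Let $z_i$ be the states and $\ell_i$ the stage costs that make
up $\bar J$ in \eqref{eq:J}. Then $z_1=f(x,u;\theta)+w$. By \eqref{eq:near},
every $\ell_i\le2s^2\le\eps^2$. For $i=0$ this is the first claim. It also
shows that Lemma~\ref{lem:cost} applies at every $z_i$, and in particular that
$\ell_0\ge V/\gamma$.

Pick $j\in\{1,\dots,N-1\}$ with $\ell_j\le\bar J/(N-1)$. From $z_1$, apply
$v_1,\dots,v_{j-1}$ to reach $z_j$, and continue optimally for the remaining
$N-j+1$ stages. By Lemma~\ref{lem:cost} the continuation costs at most
$\gamma\ell_j$. Therefore
\[
V_N(z_1,k+1)\le\bar J-\ell_0+\gamma\ell_j
\le\Bigl(1-\frac1\gamma\Bigr)V+\tau s^2+\frac{\gamma(1+\tau)}{N-1}\,s^2
\le\sigma^2s^2 . \qedhere
\]
\end{proof}

\subsection{Excitation near the reference}

The stage cost measures the input error as well as the state error, so it
controls the regressor. Call a time $i$ \emph{close} if
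$l_i(x_i,u_i)\le\eps_{PE}^2$. Since $\varphi$ is continuous and the reference
takes finitely many values, we can fix $\eps_{PE},b>0$ such that, at every
close time, $|\varphi_i|\le b$ and $\varphi_i\varphi_i^\top$ differs from its
value on the reference by at most $\alpha/(2M)$ in norm. Consequently,
\begin{equation}\label{eq:PE}
\frac\alpha2\,I\le\sum_{i=j}^{j+M-1}\varphi_i\varphi_i^\top\le Mb^2I
\qquad\text{whenever the times $j,\dots,j+M-1$ are close.}
\end{equation}

\section{Recursive least squares on a finite record}

Fix a forgetting factor $\lambda\in(0,1)$ and symmetric matrices $T>0$ and
$P_{-1}>0$. For $k\ge0$, the estimator of \citet{BB20a} is
\begin{equation}\label{eq:rls}
\begin{aligned}
\hat\theta_{k+1}&=\hat\theta_k+K_k\bigl(x_{k+1}-f(x_k,u_k;\hat\theta_k)\bigr),
&\qquad K_k&=P_{k-1}\varphi_kD_k^{-1},\\
P_k&=\lambda^{-1}(I-K_k\varphi_k^\top)P_{k-1},
&D_k&=\lambda T+\varphi_k^\top P_{k-1}\varphi_k .
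\end{aligned}
\end{equation}
The next bound assumes nothing about the data from time $k$ onward, which is
what allows its use in an induction.

\begin{lem}\label{lem:rls}
There are $\gamma_1\ge\lambda^{-M}$ and $\gamma_2>0$ such that, for every
$k\ge0$,
\begin{equation}\label{eq:theta}
|\tilde\theta_k|\le\gamma_1\lambda^k|\tilde\theta_0|
+\gamma_2\,\frac{1-\lambda^k}{1-\lambda}\,\bar w
\end{equation}
whenever all times $i<k$ are close.\fin
\end{lem}

\begin{proof}
Define $H_0=P_{-1}^{-1}$ and
$H_{i+1}=\lambda H_i+\varphi_iT^{-1}\varphi_i^\top>0$. If $P_{i-1}=H_i^{-1}$,
then $D_i>0$ and $H_{i+1}P_{i-1}\varphi_i=\varphi_iT^{-1}D_i$. Hence
\[
H_{i+1}K_i=\varphi_iT^{-1},\qquad H_{i+1}(I-K_i\varphi_i^\top)=\lambda H_i .
\]
The second identity gives $P_i=H_{i+1}^{-1}$, so both hold for all $i$. By
\eqref{eq:plant} and \eqref{eq:rls},
$\tilde\theta_{i+1}=(I-K_i\varphi_i^\top)\tilde\theta_i-K_iw_i$. Multiplying by
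$H_{i+1}$ gives
$H_{i+1}\tilde\theta_{i+1}=\lambda H_i\tilde\theta_i-\varphi_iT^{-1}w_i$. Thus
\[
H_k\tilde\theta_k=\lambda^kH_0\tilde\theta_0
-\sum_{i<k}\lambda^{k-1-i}\varphi_iT^{-1}w_i,\qquad
H_k=\lambda^kH_0+\sum_{i<k}\lambda^{k-1-i}\varphi_iT^{-1}\varphi_i^\top .
\]
In the formula for $H_k$, keep only the first term if $k<M$, and only the last
$M$ summands if $k\ge M$. With \eqref{eq:PE}, this shows that $H_k\ge\mu I$ for
$\mu=\lambda^M\min\{\lambda_{\min}(H_0),\,\alpha/(2|T|)\}$. The formula for
$H_k\tilde\theta_k$ now gives \eqref{eq:theta} with
$\gamma_1=|H_0|/\mu\ge\lambda^{-M}$ and $\gamma_2=b\,|T^{-1}|/\mu$.
\end{proof}

\section{The adaptive closed loop}

By Lemma~\ref{lem:rls}, a close past makes the present estimate accurate. By
Lemma~\ref{lem:step}, an accurate estimate keeps the cost small and makes the
present time close.

\subsection{Convergence for small bounded noise}

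\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:lip}, \ref{ass:ref} and~\ref{ass:stab} hold, and let
$N>1+\gamma^2$ with $\gamma$ from Lemma~\ref{lem:cost}. Let $u_k$ be any MPC
input at $(x_k,k)$ for the model $\vartheta_k$, where
$\vartheta_k=\hat\theta_0$ for $k<M$, and $\vartheta_k=\hat\theta_k$ from
\eqref{eq:rls} for $k\ge M$. Then there are $c_x,c_\theta,c_w,c_1,c_2>0$ and
$\sigma\in(0,1)$ such that the following hold whenever $|e_0|\le c_x$,
$|\tilde\theta_0|\le c_\theta$ and $|w_k|\le\bar w\le c_w$ for all $k$.
\begin{enumerate}[(a)]
\item The closed loop sequence $\{x_k,u_k\}$ is PE with window $M$.
\item The bound \eqref{eq:theta} holds for all $k\ge0$. In particular,
$\tilde\theta_k$ converges exponentially to the ball of radius
$\gamma_2\bar w/(1-\lambda)\le\gamma_2\bar w/(1-\lambda^{1/2})$ about zero.
\item For all $k\ge0$,
\begin{equation}\label{eq:track}
|e_k|_Q\le\sqrt{V_N(x_k,k)}\le
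s_k:=c_1\sigma^k\bigl(|e_0|_Q+|\tilde\theta_0|\bigr)+c_2\bar w .
\end{equation}
Moreover, the distance from $e_k$ to the set
\[
\Z_{RPI}(k)=\{e:V_N(x_r(k)+e,k)\le V_{RPI}(\bar w)\},\qquad
V_{RPI}(\bar w)=\gamma c_2^2\bar w^2,
\]
converges exponentially to zero.\fin
\end{enumerate}
\end{thm}

\begin{proof}
Take $\eta$ and $\sigma$ from Lemma~\ref{lem:step}, and increase $\sigma$ if
necessary so that $\lambda\le\sigma<1$. Put
\[
c_1=\max\Bigl\{\sqrt\gamma,\frac{\gamma_1}{\eta}\Bigr\},\qquad
c_2=\frac1\eta\Bigl(1+\frac{\gamma_2}{1-\lambda}\Bigr),
\]
and choose $c_x,c_\theta,c_w$ small enough to ensure
$2s_0\le\min\{\eps,\eps_{PE}\}$. Note that $\sigma s_k\le s_{k+1}\le s_0$. We
show by induction on $k$ that
\begin{equation}\label{eq:ind}
V_N(x_k,k)\le s_k^2\quad\text{and all times $i<k$ are close.}
\end{equation}
For $k=0$ this follows from Lemma~\ref{lem:cost}, because
$\sqrt\gamma\,|e_0|_Q\le s_0\le\eps$.

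Suppose that \eqref{eq:ind} holds at $k$. Lemma~\ref{lem:rls} then gives
\eqref{eq:theta}. The right side of \eqref{eq:theta} also bounds
$|\vartheta_k-\theta|$, since $\gamma_1\lambda^k\ge1$ for $k<M$. Hence
\begin{equation}\label{eq:small}
|\vartheta_k-\theta|+|w_k|
\le\gamma_1\lambda^k|\tilde\theta_0|
+\Bigl(1+\frac{\gamma_2}{1-\lambda}\Bigr)\bar w\le\eta s_k .
\end{equation}
Lemma~\ref{lem:step} with $s=s_k$ yields
$l_k(x_k,u_k)\le2s_k^2\le\eps_{PE}^2$ and
$V_N(x_{k+1},k+1)\le\sigma^2s_k^2\le s_{k+1}^2$. This is \eqref{eq:ind} at
$k+1$.

Thus \eqref{eq:track} holds and every time is close. Claim (a) follows from
\eqref{eq:PE}, and (b) from Lemma~\ref{lem:rls}. Finally, $c_2\bar w\le\eps$,
so Lemma~\ref{lem:cost} shows that $\Z_{RPI}(k)$ contains the ball
$|e|_Q\le c_2\bar w$. By \eqref{eq:track}, the distance from $e_k$ to this ball
in the norm $|\cdot|_Q$ is at most
$c_1\sigma^k(|e_0|_Q+|\tilde\theta_0|)$.
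\end{proof}

\subsection{Relation to the original statement}

Theorem~\ref{thm:main} has the same controller and estimator as
\citet[Theorem~22]{BB20a}, and its hypotheses follow from theirs. Parts (b)
and (c) give the two conclusions of that theorem, as the next remarks explain.

\begin{rem}
The original writes $|\tilde\theta_k|\to\gamma_2\bar w/(1-\lambda^{1/2})$. As
its accompanying text indicates, this means convergence to the ball of that
radius. A literal limit is impossible, since $w\equiv0$ is admissible. The
constant $\gamma_2$ there is one for which \eqref{eq:theta} holds for $k\ge M$
with $\lambda^{1/2}$ in place of $\lambda$. This substitution can only increase
the right side of \eqref{eq:theta}, so the present $\gamma_2$ qualifies.\fin
\end{rem}

\begin{rem}
The original introduces $\Z_{RPI}$ for the controller that knows $\theta$, and
specifies $V_{RPI}$ only as a class-$\mathcal K$ function of $\bar w$. The
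function in (c) serves for that controller too, because \eqref{eq:small} also
holds when $\vartheta_k=\theta$. If $c_w$ is reduced so that
$\sqrt\gamma\,c_2c_w\le\eps/2$, then Lemma~\ref{lem:step} with
$s=\sqrt\gamma\,c_2\bar w$ shows that the family $\Z_{RPI}(k)$ is robustly
positively invariant under that controller.\fin
\end{rem}

\begin{rem}
The original also assumes that the Hessian of the cost with respect to the
inputs is positive definite at the reference. This was not used above. For
twice continuously differentiable dynamics it is in fact automatic: all
tracking errors vanish at the reference, so the Hessian is at least
$2\operatorname{diag}(R,\dots,R)$.\fin
\end{rem}

\section{Conclusion}

Local convergence of adaptive MPC along a feasible periodic PE reference
follows from a one-step estimate for the controller and a finite-record
estimate for the identifier. One induction then gives boundedness, excitation
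and exponential convergence together. The restrictions of the original theorem
remain. The state is measured, there are no constraints, the reference must be
feasible for the true parameter, and the admissible initial errors and noise
are small and may depend on the horizon.

\end{document}
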